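# Polynomial-Time Learning of Compositional Functions With Applications to Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A function of $d$ variables that is composed of nodes with $k$ inputs and $m$ derivatives can be approximated by neural networks, and estimated from samples, as if it had only $k$ variables. The known estimators that achieve this solve a nonconvex problem globally. We ask how much of the gain survives in polynomial time, and find that the dimension is divided by the smoothness. For every graph, and with no nondegeneracy assumption, a polynomial-time estimator converges as if the dimension were $k+(d-k)/m$. No low-degree estimator can go below $d/m$. Under the standard noisy XOR assumption, the best exponent of convergence in polynomial time is of order $m^2/d$ for large $d$, so no efficient training method attains the dimension-free rates. If the sample points may be chosen and the function has a known tree structure, the total cost is polynomial in both dimension and accuracy. We also prove learning rates for flows of differential equations and for optimal controls.

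## 1. Introduction

Compositional structure is a standard explanation for the success of neural networks in high dimensions. Poggio et al. [1] showed that deep networks approximate compositions of low-dimensional functions at rates that do not involve the total dimension. Kang and Gong [2] identified the features that control the constants and carried the theory over to differential equations and optimal control; see also [3]. They close by asking how this structure can help in training.

The statistical half of that question is understood. Say that an estimator has *effective dimension* $e$ if its mean squared error from $n$ samples is $n^{-2m/(2m+e)}$, up to logarithmic factors. For general functions of $d$ variables with $m$ derivatives, the best value is $e=d$ [4]. For compositions of nodes with $k$ inputs it is $e=k$ [5, 6, 7, 8]. These results assume that the empirical error has been minimized over a nonconvex class, a limitation stressed in the discussion of [7]; see [9].

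The computational half is much less clear. Hardness results such as [10, 11] let $d$ tend to infinity and do not determine the rate for a given graph. Efficient algorithms such as [12] treat special targets. For the full class we know of no earlier polynomial-time estimator with $e<d$, and of no result excluding $e=k$.

The main contributions of this paper are the following.

1. We construct a polynomial-time estimator with $e=k+(d-k)/m$. It works for every input distribution and does not need to know the graph (Theorem 1).
2. We prove that low-degree estimators have $e\ge d/m$, which is within $k$ of the value above. Under the noisy XOR assumption, we prove that no polynomial-time estimator converges faster than $n^{-4m^2/(2m^2+d)}$ (Theorem 2).
3. We show that choosing the sample points removes the curse of dimensionality for tree structures of bounded width. These include the functions that are hard under the XOR assumption (Theorem 3).
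4. We extend the upper bounds to flows and to optimal controls, which are not given by finite graphs (Theorems 4 and 5).

## 2. Approximation vs. learning: where does the dimension come back?

A node with $m$ bounded derivatives can oscillate with wavelength $h$ and height $h^m$. A later node can respond to differences of size $h^m$ in an arbitrary way, at height $(h^m)^m$. A compositional function can therefore carry a sign of height $h^{m^2}$ on each of the $h^{-d}$ cells of a grid. These signs are generated by a few short tables, so they are cheap to represent. They can nevertheless form a code that is hard to decode until many of them have been seen.

Inside one cell, the situation is different. Every node is within $h^m$ of a polynomial, and the possible polynomials can be listed. We will show that once they are fixed, the remaining problem is linear, up to an error of about $h^{m^2}$. The same scale thus governs the upper and the lower bounds.

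The closest precursor of the upper bound is the work of Juditsky, Lepski and Tsybakov [13]. They estimate a single composition $g(G(\mathbf x))$, with smoothness at most two, by replacing $G$ locally with a linear function, and they obtain an exponent of the same form. Our treatment of products uses the idea behind sparse grids [14]. Random constraint satisfaction problems were used to trade samples against time in [15, 16], and low-degree bounds for estimation were developed in [17]. The algorithm for chosen samples adapts the learning of automata from counterexamples [18, 19, 20]. Approximate states were used in this way, for product distributions, in [21].

Section 3 contains the definitions and the local structure. Sections 4 and 5 treat random and chosen samples. Sections 6 and 7 treat differential equations and optimal control.

## 3. Local properties of compositional functions

### 3.1 Definitions and notations

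As in [2], a compositional function is given by a directed acyclic graph (DAG) with linear and general nodes.

**Definition 1** (Compositional class). Let $1\le k\le d$ and $m\ge1$ be integers. The class $\mathcal F(d,k,m,V,B)$ consists of the functions on $[0,1]^d$ computed by a DAG with at most $V$ nodes. Every node other than an input is of one of two kinds.

- A *linear node* is an affine function of any number of earlier nodes, with coefficients bounded by $B$.
- A *general node* is a function of at most $k$ earlier nodes, with norm at most $B$ in $W^{m,\infty}$ on the whole space.

Nodes defined on cubes, as in [2], can be extended to fit this definition.

**Assumption A1** (Samples). *The pairs $(\mathbf X_i,Y_i)$, $1\le i\le n$, are independent and identically distributed. The point $\mathbf X_i$ has law $\mu$ on $[0,1]^d$, $|Y_i|\le1$, and $\mathbb E[Y_i\mid\mathbf X_i]=f(\mathbf X_i)$.*

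The *risk* of an estimator $\hat f$ is $\mathbb E\|\hat f-f\|_{L^2(\mu)}^2$. The estimator runs in *polynomial time* if, for fixed $d,k,m,V,B$, it computes $\hat f(\mathbf x)$ from the samples and $\mathbf x$ in time $n^{O(1)}$. The functions in the class are Lipschitz, so rounding the data to $O(\log n)$ bits does not affect our upper bounds. Unless stated otherwise, $C$ and $c$ denote positive constants that depend only on the fixed parameters.

### 3.2 Some properties of local expansions

Fix an integer $J\ge1$ and put
$$h=2^{-J},\qquad \delta=h^m,\qquad \ell_*=(m-1)J .$$
Then $h2^{-\ell_*}=\delta$ and $2^{-m\ell_*}=\delta^{m-1}$. Partition $[0,1]^d$ into cells of side $h$. On a cell $Q$ with corner $\mathbf x_Q$, use the variable $\mathbf y=(\mathbf x-\mathbf x_Q)/h$.

Let $u_1,\dots,u_V$ be the values of the nodes as functions of $\mathbf x$, padded with zeros if necessary. By the chain rule, their $W^{m,\infty}$ norms are at most $C$. Rounding their Taylor polynomials gives polynomials $p_j(\mathbf y)$ of degree less than $m$ such that
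$$|u_j-p_j|\le C\delta\quad\text{on }Q. \tag{1}$$
The coefficients of $p_j$ lie in $\delta\mathbb Z$. For a fixed constant $C_0$, the constant term is bounded by $C_0$ and the other coefficients by $C_0h$. Call any $V$-tuple $\mathbf p$ of polynomials obeying these restrictions a *frame*. There are at most $h^{-C}$ frames.

**Definition 2** (Local spaces). A *box of order* $\ell$ is a product of $V$ half-open dyadic intervals of lengths $h2^{-\ell_1},\dots,h2^{-\ell_V}$, where $\ell_j\ge0$ and $\sum_j\ell_j\le k\ell$. Given a frame $\mathbf p$, let $\mathcal A_\ell^t(\mathbf p)$ be the span of the functions
$$P(\mathbf y)\,\mathbf 1\{\mathbf p(\mathbf y)\in D\},$$
where $P$ is a polynomial of degree at most $t$ and $D$ is a box of order $\ell$.

These spaces increase with $\ell$ and $t$, and they contain the polynomials of degree at most $t$. Dyadic intervals are nested or disjoint, so
$$\mathcal A_\ell^t\cdot\mathcal A_{\ell'}^{t'}\subset\mathcal A_{\ell+\ell'}^{t+t'}. \tag{2}$$
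The range of $p_j$ meets at most $C2^{\ell_j}$ dyadic intervals of length $h2^{-\ell_j}$. Hence, for fixed $t$,
$$\dim\mathcal A^t_{\ell_*}(\mathbf p)\le CJ^V2^{k\ell_*}=CJ^Vh^{-k(m-1)}. \tag{3}$$

**Definition 3** (Expandable function). A function $w$ on $Q$ is *expandable with constants* $(t,A)$ if $|w|\le A$ and, for each $0\le\ell\le\ell_*$, there is $w_\ell\in\mathcal A^t_\ell(\mathbf p)$ with $|w-w_\ell|\le A2^{-m\ell}$ on $Q$.

Linear combinations of expandable functions are clearly expandable. So are products.

**Proposition 1.** *If $w$ and $w'$ are expandable with constants $(t,A)$ and $(t',A')$, then $ww'$ is expandable with constants $(t+t',CJAA')$.*

*Proof.* Put $v_0=w_0$ and $v_i=w_i-w_{i-1}$, so that $|v_i|\le CA2^{-mi}$. By (2), the function $\sum_{i\le\ell}v_iw'_{\ell-i}$ belongs to $\mathcal A_\ell^{t+t'}$. Moreover,
$$ww'-\sum_{i\le\ell}v_iw'_{\ell-i}=(w-w_\ell)w'+\sum_{i\le\ell}v_i\,(w'-w'_{\ell-i}).$$
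Each of the $\ell+2$ terms on the right is bounded by $CAA'2^{-m\ell}$. ♦

**Proposition 2.** *There is a constant $t$ with the following property. For every $f\in\mathcal F(d,k,m,V,B)$ and every cell $Q$, there are a frame $\mathbf p$ and a function $\tilde f\in\mathcal A^t_{\ell_*}(\mathbf p)$ such that*
$$|f-\tilde f|\le CJ^Ch^{m^2}\quad\text{on }Q.$$

*Proof.* Take the frame in (1) and put $w^j=(u_j-p_j)/\delta$. We show by induction along the DAG that each $w^j$ is expandable with constants $(C,CJ^C)$. Applied to the output node with $\ell=\ell_*$, this proves the proposition, because $\delta2^{-m\ell_*}=h^{m^2}$.

For an input node, $w^j$ is a bounded polynomial. For a linear node, $w^j$ is a linear combination of earlier $w^i$ plus a polynomial, and that polynomial is bounded by (1).

Now let $u_j=g(\mathbf u_I)$ be a general node, where $I$ indexes its inputs. Then $\mathbf u_I=\mathbf p_I+\delta\mathbf w$, with $\mathbf w=(w^i)_{i\in I}$ bounded by $C$. Taylor's formula gives
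$$w^j=\frac{g(\mathbf p_I)-p_j}{\delta}+\sum_{1\le|\alpha|<m}\delta^{|\alpha|-1}\,\partial^\alpha g(\mathbf p_I)\,\frac{\mathbf w^\alpha}{\alpha!}+O(\delta^{m-1}). \tag{4}$$
The remainder is expandable with zero approximants, since $\delta^{m-1}=2^{-m\ell_*}$.

Fix $0\le|\alpha|<m$ and $\ell\le\ell_*$, and let $s=h2^{-\ell}\ge\delta$. On each dyadic cube of side $s$, replace $\partial^\alpha g$ by a Taylor polynomial of degree $m-|\alpha|-1$. After composition with $\mathbf p_I$, this gives an element of $\mathcal A_\ell^{m^2}(\mathbf p)$, because $|I|\le k$. The resulting error in $\delta^{|\alpha|-1}\partial^\alpha g(\mathbf p_I)$ is at most
$$C\delta^{|\alpha|-1}s^{m-|\alpha|}=C\Big(\frac{\delta}{s}\Big)^{|\alpha|}\frac{s^m}{\delta}\le C2^{-m\ell}.$$
For $|\alpha|\ge1$, the function $\delta^{|\alpha|-1}\partial^\alpha g(\mathbf p_I)$ is bounded. The first term of (4) is bounded by (1). All these functions are therefore expandable with constants $(C,C)$. Proposition 1 completes the induction. ♦

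## 4. Learning from random samples

### 4.1 A polynomial-time estimator

**Theorem 1.** *There is a polynomial-time estimator, depending only on $d,k,m,V,B$, with the following property. Under A1, for every $f\in\mathcal F(d,k,m,V,B)$, every $\mu$ and every $n\ge2$,*
$$\mathbb E\|\hat f-f\|^2_{L^2(\mu)}\le C(\log n)^C\,n^{-2m/(2m+d_*)},\qquad d_*=k+\frac{d-k}{m}. \tag{5}$$

**Remark 1.** The number $d_*$ decreases from $d$ to $k$ as $m$ grows. For example, $d=20$, $k=2$ and $m=6$ give $d_*=5$. The degree of the polynomial that bounds the running time depends on $d$, $m$ and $V$. The theorem concerns what is possible in polynomial time and is not a practical recipe.

*Proof of Theorem 1.* Take $t$ from Proposition 2. Let $\mathcal H$ be the set of functions whose restriction to each cell lies in $\mathcal A^t_{\ell_*}(\mathbf p)$ for some frame $\mathbf p$, which may depend on the cell. Minimize $\sum_i(g(\mathbf X_i)-Y_i)^2$ over $g\in\mathcal H$, and truncate the minimizer to $[-1,1]$.

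The minimization separates over the cells. In each cell, solve one linear least squares problem for each frame and keep the best solution. The cost is polynomial in $n$ and $1/h$.

We use Theorem 11.5 of [22]. It states that, under A1, the truncated least squares estimator over a class $\mathcal H$ whose subgraphs have VC dimension $v\ge1$ satisfies
$$\mathbb E\|\hat f-f\|^2_{L^2(\mu)}\le C\,\frac{v\log n}{n}+2\inf_{g\in\mathcal H}\|g-f\|^2_{L^2(\mu)}.$$

Let $D$ be the bound in (3). The subgraphs of a linear space of dimension at most $D$ have VC dimension at most $D+1$. Suppose a shattered set has $v_Q$ points over the cell $Q$. Sauer's lemma gives $2^{v_Q}\le h^{-C}(v_Q+1)^{D+1}$, so $v_Q\le CJD$. Summing over the cells and using Proposition 2, we bound the risk by
$$CJ^C\Big(\frac{h^{-d-k(m-1)}\log n}{n}+h^{2m^2}\Big).$$
Choose $h$ within a factor of two of $n^{-1/(2m^2+d+k(m-1))}$. Since $d+k(m-1)=md_*$, this gives (5). ♦

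### 4.2 Lower bounds

Fitting a network with discretized weights is an NP search problem, so a bound against all efficient estimators requires a hypothesis from complexity theory. We use the noisy XOR assumption, also called sparse learning parity with noise; see [16, 23, 24].

**Assumption A2** (Noisy XOR). *Fix $d\ge3$ and $\gamma>0$. Let $\sigma_p(a)$, for $1\le p\le d$ and $0\le a<N$, be independent uniform bits, and put $s(\mathbf c)=(-1)^{\sum_p\sigma_p(c_p)}$. Draw $N^{d/2-\gamma}$ independent pairs $(\mathbf c,b)$, with $\mathbf c$ uniform in $\{0,\dots,N-1\}^d$ and $b=\pm1$. In the planted case, $b=s(\mathbf c)$ with probability $3/4$. In the null case, $b$ is an independent uniform sign. Every family of randomized circuits of size polynomial in $N$ distinguishes the two cases with advantage $o(1)$.*

We also prove a sharper bound, with no hypothesis, for a class of estimators that is a common model of efficient computation [17].

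**Definition 4** (Degree of an estimator). An estimator has *degree at most* $D$ if $\hat f(\mathbf x)$ is a polynomial of degree at most $D$ in $Y_1,\dots,Y_n$. Its coefficients may be arbitrary measurable functions of $\mathbf x,\mathbf X_1,\dots,\mathbf X_n$.

**Theorem 2.** *Let $d\ge3$ and $m\ge1$. In A1, let $\mu$ be uniform and $Y_i\in\{-1,1\}$. Write $R_n$ for the supremum of the risk over all $f\in\mathcal F(d,2,m,V,B)$ with $|f|\le1$.*

1. *Assume A2. There are $V=O(d)$ and $B$ such that, for every polynomial-time estimator, every $\eta>0$ and all large $n$,*
$$R_n\ge n^{-\frac{4m^2}{2m^2+d}-\eta}.$$
2. *For every $\eta>0$ there are $V$, $B$ and $\gamma'>0$ such that, for all large $n$, every estimator of degree at most $n^{\gamma'}$ satisfies*
$$R_n\ge n^{-\frac{2m}{2m+d/m}-\eta}.$$

*Both statements hold even if the DAG is known.*

**Remark 2.** With unlimited computation, the exponent for this class is $2m/(2m+2)$. Part 1 excludes that exponent when $d>2m^2+4m$, for every architecture and every training method that runs in polynomial time. Part 2 excludes it for low-degree estimators when $d>2m$. For $m=1$, part 2 matches Theorem 1, and compositional structure does not improve the low-degree exponent at all.

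The proof needs functions that carry a prescribed code. Let $h=1/N$ with $N\ge2$, and put $\delta=h^m$ and $\epsilon=h^{m^2}$. Write $\mathbf x=h(\mathbf c+\mathbf y)$, with $\mathbf c\in\{0,\dots,N-1\}^d$ and $\mathbf y\in[0,1]^d$. Fix integer matrices $A_1,\dots,A_q$, each with $d$ columns and at most two rows. Given tables of bits $\sigma_j(\cdot)$, define
$$s(\mathbf c)=(-1)^{\sum_j\sigma_j(A_j\mathbf c)}. \tag{6}$$

**Proposition 3.** *There are a function $\psi:[0,1]^d\to[0,1]$ with positive integral, a DAG with $V=O(d+q)$ nodes, and a constant $B$, all independent of $N$ and of the tables, such that*
$$f_\sigma(\mathbf x)=\epsilon\,s(\mathbf c)\,\psi(\mathbf y)$$
*belongs to $\mathcal F(d,2,m,V,B)$ and has this DAG.*

*Proof.* All cutoffs below are fixed piecewise polynomials of class $C^m$ with values in $[0,1]$. Let $\mathbf e=(\frac12,\dots,\frac12)$. Choose $\rho\in(0,\frac12)$ so that $\|A_j(\mathbf y-\mathbf e)\|_\infty\le\frac14$ for all $j$ whenever $\|\mathbf y-\mathbf e\|_\infty\le\rho$.

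Let $\theta$ equal $1$ where $\|\cdot\|_\infty\le\frac14$ and vanish where $\|\cdot\|_\infty\ge\frac12$. Let $\chi$ be $1$-periodic, with $\chi(\frac12)=0$ and $\chi=1$ at distance at least $\rho$ from $\frac12+\mathbb Z$. Let $\zeta$ be supported in $[-1,1]$, with $\zeta(0)=1$. Define
$$g_j(\mathbf v)=\delta\sum_{\mathbf a}\sigma_j(\mathbf a)\,\theta(\mathbf v/h-\mathbf a),\qquad z_1=\sum_jg_j\big(A_j(\mathbf x-h\mathbf e)\big),\qquad z_2=\sum_p\delta\,\chi(x_p/h),$$
where $\mathbf a$ runs over integer vectors. The output node is
$$\delta^m\cos(\pi z_1/\delta)\,\zeta(z_2/\delta).$$
Every general node has at most two inputs, and its $W^{m,\infty}$ norm is bounded independently of $N$ and $\sigma$.

Put $\psi(\mathbf y)=\zeta(\sum_p\chi(y_p))$. If $\psi(\mathbf y)\ne0$, then $\|\mathbf y-\mathbf e\|_\infty\le\rho$, and so $z_1=\delta\sum_j\sigma_j(A_j\mathbf c)$. The output therefore equals $f_\sigma$. ♦

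*Proof of Theorem 2, part 1.* Take $A_p\mathbf x=x_p$ for $1\le p\le d$, so that (6) is the function in A2. Fix $0<\gamma<\frac12$ and let $N=\lceil n^{1/(m^2+d/2-\gamma)}\rceil$. Put $a=\int\psi$. Suppose that $R_n\le a^2\epsilon^2/160$ for infinitely many $n$. We construct a distinguisher for the corresponding values of $N$.

Generate each of $n$ regression samples as follows.

- With probability $2\epsilon$, take a fresh XOR pair $(\mathbf c,b)$ and a uniform $\mathbf y$. Output $\mathbf X=h(\mathbf c+\mathbf y)$ and a random sign $Y$ with mean $b\psi(\mathbf y)$.
- Otherwise, output a uniform $\mathbf X$ and an independent uniform sign.

In the planted case, $\mathbf X$ is uniform and $\mathbb E[Y\mid\mathbf X]=f_\sigma(\mathbf X)$. The expected number of XOR pairs used is $2\epsilon n\le2N^{d/2-\gamma}$. With polynomially many random bits, the simulation can be made accurate up to a negligible error.

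Run the estimator on these samples. Then take $N$ further XOR pairs, each with a fresh $\mathbf y$, and average the quantity
$$b\,\psi(\mathbf y)\,\operatorname{sign}\hat f\big(h(\mathbf c+\mathbf y)\big).$$
In the null case its conditional mean is zero. In the planted case its conditional mean is
$$\frac1{2\epsilon}\int f_\sigma\operatorname{sign}\hat f\ \ge\ \frac a2-\frac{\|\hat f-f_\sigma\|_{L^2}}{\epsilon}.$$
By Markov's inequality, this is at least $a/4$ with probability at least $0.9$. Comparing the average with $a/8$ therefore gives advantage at least $0.9-o(1)$.

With probability $1-o(1)$, at most $N^{d/2-\gamma/2}$ pairs are used. This contradicts A2. Hence $R_n\ge c\,n^{-2m^2/(m^2+d/2-\gamma)}$ for all large $n$, and a small $\gamma$ gives the claim. ♦

*Proof of Theorem 2, part 2.* Fix $0<\gamma<\frac12$ and an integer $K\ge8d/\gamma$. Let
$$N=\lceil n^{1/(2m^2+d-2\gamma)}\rceil,\qquad D=\lfloor N^{\gamma/(8d)}\rfloor .$$
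Then $D\ge n^{\gamma'}$ for a suitable $\gamma'>0$ and all large $n$. Use the matrices
$$A_{p,l}\,\mathbf x=\Big(x_p,\ \sum_{i=1}^dl^{\,i-1}x_i\Big),\qquad1\le p\le d,\quad1\le l\le dK,$$
and fill the tables with independent uniform bits.

*Step 1: there are few small relations among the signs.* Call a nonempty set $T$ of cells *even* if it meets every fiber of every $A_{p,l}$ in an even number of cells. If $T$ is nonempty and not even, then $\mathbb E_\sigma\prod_{\mathbf c\in T}s(\mathbf c)=0$.

Let $T$ be even, let $\mathbf c\in T$, and fix $p$. For each $l$ there is $\mathbf c'\in T\setminus\{\mathbf c\}$ with $A_{p,l}\mathbf c'=A_{p,l}\mathbf c$. One cell $\mathbf c'$ serves at most $d-1$ values of $l$, since these values are roots of a nonzero polynomial of degree less than $d$. Thus at least $K$ cells of $T$ have $p$-th coordinate $c_p$.

It follows that each coordinate takes at most $|T|/K$ values on $T$. The number of even sets of size $t$ is therefore at most
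$$\big(N^{t/K}\,t^{t}\big)^d. \tag{7}$$

*Step 2: the samples reveal few cells.* By Chernoff's bound, with probability $1-o(1)$ every cell contains at most $2N^{2m^2-2\gamma}$ sample points. Condition on such points. The labels in cell $\mathbf c$ have one of two joint laws $P^\pm_{\mathbf c}$, according to the sign $s(\mathbf c)$. Each label contributes $O(\epsilon^2)$ to their Kullback–Leibler divergence. By Pinsker's inequality, their total variation distance $\tau_{\mathbf c}$ is at most $\tau=CN^{-\gamma}$.

Separating the common part of the two laws, write
$$P_{\mathbf c}^\pm=(1-\tau_{\mathbf c})P^0_{\mathbf c}+\tau_{\mathbf c}\tilde P^\pm_{\mathbf c}.$$
The labels can then be generated as follows. Mark each cell with probability $\tau_{\mathbf c}$, independently of $\sigma$ and of the other cells. Draw the labels from $\tilde P_{\mathbf c}^{s(\mathbf c)}$ in marked cells and from $P^0_{\mathbf c}$ in the others. Let $M$ be the set of marked cells.

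*Step 3: the revealed cells do not predict a new one.* Fix a point $\mathbf x$ in a cell $\mathbf c_0$. Given $\sigma$ and $M$, the labels in different cells are independent. A monomial of degree at most $D$ involves at most $D$ cells. Hence
$$\mathbb E[\hat f(\mathbf x)\mid\sigma,M]=\sum_{T\subset M,\ |T|\le D}a_T\prod_{\mathbf c\in T}s(\mathbf c),$$
with coefficients $a_T$ that do not depend on $\sigma$.

As a function of $\sigma$, this is orthogonal to $s(\mathbf c_0)$ unless $\mathbf c_0\in M$ or $M\cup\{\mathbf c_0\}$ contains an even set of size at most $D+1$. By (7), and since $t-1\ge t/2$ for $t\ge2$, these exceptions have probability at most
$$\tau+\sum_{t=2}^{D+1}\big(N^{d/K}t^d\big)^t\tau^{t-1}\le\tau+\sum_{t\ge2}\big(CN^{-\gamma/4}\big)^t=o(1).$$
Outside the exceptions, Jensen's inequality and orthogonality show that the mean squared error at $\mathbf x$ is at least $\epsilon^2\psi(\mathbf y)^2$.

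Integrating over $\mathbf x$, the risk averaged over $\sigma$ is at least $c\epsilon^2\ge c\,n^{-2m^2/(2m^2+d-2\gamma)}$. A small $\gamma$ gives the claim. ♦

## 5. Learning from chosen samples

In control, data are often produced by a solver, so the sample points can be chosen. For tree structures this changes the answer.

**Assumption A3** (Tree of width $w$). *A binary tree of subsets of $\{1,\dots,d\}$ is given. The root is the whole set, the leaves are the singletons, and every other vertex, like the root, is the disjoint union of its two children. For every vertex $S$,*
$$f(\mathbf x)=G_S\big(\mathbf u_S(\mathbf x_S),\mathbf x_{S^c}\big).$$
*Here $\mathbf u_S$ takes values in $[-R,R]^w$, and $G_S$ is $L$-Lipschitz in its first argument for the maximum norm. At a leaf $\{p\}$, $\mathbf u_S=x_p$. We assume $|f|\le1$ and $R,L\ge1$.*

A DAG that is a binary tree satisfies A3 with $w=1$. In that case $L$ is the largest Lipschitz constant associated with a node, in the sense of [2]. The hard functions in part 1 of Theorem 2 satisfy A3 with $w=2$, taking for $\mathbf u_S$ the partial sums of $z_1$ and $z_2$.

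**Theorem 3.** *Assume A3 and let $0<\varepsilon<1$. Put $K=(\lceil2dRL/\varepsilon\rceil+1)^w$. Suppose an algorithm may draw points from an arbitrary law $\mu$, and may request at any $\mathbf x$ an independent label in $[-1,1]$ with mean $f(\mathbf x)$. Then, in time $K^{O(1)}$, it can construct a ReLU network $f^{NN}$ with $O(dK^2)$ neurons such that*
$$\mathbb E\|f^{NN}-f\|^2_{L^2(\mu)}=O(\varepsilon^2).$$
*All implied constants are absolute.*

*Proof.* Put $\eta=\varepsilon/d$ and $N=\lceil L/\eta\rceil$. Cut $[0,1]$ at the points of $(\mathbb Z+\xi)/N$, where $\xi$ is uniform in $[0,1]$. Round each coordinate to the left end of its piece. This changes $f$ by at most $\varepsilon$.

The first time a value at $\mathbf x$ is needed, average $C\eta^{-2}\log K$ labels and store the result as $F(\mathbf x)$. Assume for now that all stored values are within $\eta$ of $f$.

*The hypothesis.* For each vertex $S$, keep a list $\mathcal R_S$ of assignments to $\mathbf x_S$, called representatives, and a list $\mathcal C_S$ of assignments to $\mathbf x_{S^c}$, called contexts. The lists start empty and only grow. The *candidates* at a leaf are the rounded values. At any other vertex they are the pairs of representatives of its children.

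A *pass* visits the vertices from the leaves upward. For each candidate $a$ at $S$, let $r_S(a)$ be the first $a'\in\mathcal R_S$ such that
$$|F(a,c)-F(a',c)|\le3\eta\quad\text{for all }c\in\mathcal C_S.$$
If there is none, append $a$ to $\mathcal R_S$ and set $r_S(a)=a$.

Any two representatives give values of $f$ that differ by more than $\eta$ in some context. Their images under $\mathbf u_S$ are therefore more than $\eta/L$ apart, which gives $|\mathcal R_S|\le K$.

Given a rounded point $\mathbf x$, apply the $2d-1$ replacements $r_S$ from the leaves upward. Let $H(\mathbf x)$ be the value of $F$ at the resulting point.

*Correcting the hypothesis.* After each pass, test whether $|H-F|\le6\varepsilon$ at $C\varepsilon^{-2}\log K$ fresh points, drawn from $\mu$ and rounded. Stop if all tests succeed.

If a test fails, then one of the replacements, say of $a$ by $a'$ at $S$, changed $F$ by more than $3\eta$. Add the values of the other coordinates at that moment to $\mathcal C_S$, and make a new pass. From then on $r_S(a)\ne a'$. There are at most $2dK^3$ triples $(S,a,a')$, so there are at most $2dK^3+1$ passes.

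The procedure thus requests $K^{O(1)}$ values. By Hoeffding's inequality, they are all accurate except with probability $\varepsilon^2$; abort and output zero if the budget is exceeded. By a union bound over the passes, except with probability $\varepsilon^2$, the final $H$ is within $8\varepsilon$ of $f$ outside a set of $\mu$-measure $O(\varepsilon^2)$.

*The network.* Encode representatives by indicators. The indicator of a pair is $\max\{i+i'-1,0\}$, where $i$ and $i'$ are the indicators of its members. The indicator of a representative is a sum of such terms, and $H$ is linear in the indicators at the root.

Implement the rounding by ramps of width $\varepsilon^2/(dN)$, and clip the output to $[-1,1]$. Because of the random shift $\xi$, a point falls on a ramp with probability $O(\varepsilon^2)$. The network has $O(dK^2)$ neurons. ♦

## 6. Ordinary differential equations

Consider $\dot{\mathbf x}=\mathbf f(\mathbf x)$, where $\mathbf f$ is compositional, and let $\boldsymbol\phi(T;\mathbf x)$ be the flow. The flow has no evident finite DAG, so the frames of Section 3 cannot be listed. An exponent of order $m^2/d$ can still be reached, this time by a convex program.

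**Theorem 4.** *Let $m\ge2$ and $T>0$. Suppose $\mathbf f$ is given on $\mathbb R^d$ by a DAG as in Definition 1, with general nodes bounded in $W^{m+k+2,\infty}$. Suppose A1 holds for a fixed multiple of a component of $\boldsymbol\phi(T;\cdot)$. Then a polynomial-time estimator, which does not know $\mathbf f$, has risk at most*
$$C\sqrt{\log n}\;n^{-2m^2/(4m^2+d)}.$$

**Remark 3.** The system $\dot{\mathbf x}=0$, $\dot z=f_\sigma(\mathbf x)$ has $z(1)=z(0)+f_\sigma(\mathbf x)$. So under A2, for fixed $k\ge2$ and large $d$, the order $m^2/d$ of the exponent cannot be improved.

*Proof of Theorem 4.* Take $h,\delta,Q,\mathbf y$ as in Section 3.2. Let $P$ range over the real polynomials in $\mathbf y$ of degree less than $m$, and let $|P|$ be the largest absolute value of a coefficient. For a continuous complex function $w$ on the closed cell, define a variant of Barron's norm [25]:
$$\|w\|=\inf\Big\{\sum_l|a_l|(1+\delta|P_l|)+\delta^{1-m}\sup|\rho|\ :\ w=\sum_la_le^{iP_l}+\rho\Big\}.$$
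This norm is submultiplicative. For fixed $h$ it is equivalent to the supremum norm, so it may be taken inside integrals. The Fourier series of a smooth periodic extension of $y_p$ gives $\|y_p\|\le C$. Hence a polynomial of bounded degree has norm at most $C$ times its largest coefficient.

The trajectories stay in a bounded set, so we may cut off each general node $g$ outside a fixed cube. Then $\int(1+|\boldsymbol\xi|)^{m+1}|\hat g(\boldsymbol\xi)|\,d\boldsymbol\xi\le C$. For every vector $\mathbf p$ of polynomials of degree less than $m$ with bounded coefficients, Fourier inversion gives
$$\|\partial^\alpha g(\mathbf p)\|\le C,\qquad|\alpha|\le m. \tag{8}$$

Let $u_j$ be the value of node $j$ at time $t$, as a function of the initial point. Let $p_j$ be its Taylor polynomial of degree $m-1$ at $\mathbf x_Q$. The coefficients of degree $l$ in $\mathbf y$ are $O(h^l)$, and $w^j=(u_j-p_j)/\delta$ is bounded by $C$. Let $A(t)$ be the largest value of $\|w^j\|$ over the input nodes.

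We claim that if $\delta A\le1$, then $\|w^j\|\le C(1+A)$ for all nodes. Argue along the DAG. The claim is clear for linear nodes. For a general node use (4), whose terms are bounded as follows.

- For the first term, expand $g$ about $\mathbf p_I(0)$ to degree $m-1$. The integral remainder has norm $O(h^m)$, by (8) and $\|\mathbf p_I-\mathbf p_I(0)\|\le Ch$. The polynomial part differs from $p_j$ by monomials of degree at least $m$, with coefficients $O(h^m)$. So the first term has norm at most $C$.
- By (8), each term of the sum has norm at most $C\delta^{|\alpha|-1}(1+A)^{|\alpha|}\le C(1+A)$.
- The remainder has norm at most $C$, by the definition of the norm.

This proves the claim. The time derivative of $w^j$ at an input node equals the function $w^{j'}$ of the corresponding output node. Since $A(0)=0$, Gronwall's inequality and continuity give $A\le C$ on $[0,T]$ when $h$ is small.

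On $Q$, the target is therefore a polynomial with bounded coefficients, plus $\sum_la_le^{iP_l}$ with $\sum_l|a_l|(1+\delta|P_l|)\le C\delta$, plus $O(\delta^m)$. Discard the terms with $|P_l|>\delta^{-m}$, and round the coefficients of the remaining $P_l$ to $\delta^m\mathbb Z$. This adds an error $O(\delta^m)$.

We obtain a fixed dictionary of at most $h^{-C}$ functions bounded by $1$, namely monomials, $\cos P$ and $\sin P$. On each cell, the target is within $Ch^{m^2}$ of a combination of them whose coefficients have $\ell^1$ norm at most $C$. Least squares over these combinations is a convex program of polynomial size.

The maximal inequality for finitely many Rademacher sums bounds the Rademacher complexity of this class by
$$C\sum_Q\sqrt{\mu(Q)J/n}\le C\sqrt{h^{-d}J/n}.$$
By symmetrization and contraction [26], the risk is at most $C\sqrt{h^{-d}J/n}+Ch^{2m^2}$. Choose $h$ within a factor of two of $n^{-1/(4m^2+d)}$. ♦

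## 7. Optimal control

Let $\Phi(\mathbf x,\mathbf U)$ be the cost of applying a control sequence $\mathbf U\in\mathbb R^q$ from the state $\mathbf x$. For a discrete-time system with compositional dynamics and costs and a fixed horizon, $\Phi$ is compositional. We keep the convexity assumption of [2] and learn the optimal control from noisy observations of it.

**Theorem 5.** *Let $m\ge2$. Suppose $\Phi$ is given by a DAG as in Definition 1, with general nodes bounded in $W^{m+1,\infty}$. Suppose that $\nabla^2_{\mathbf U}\Phi\ge\lambda I$ on $[0,1]^d\times[-R-1,R+1]^q$ for some $\lambda>0$, and that the minimizer $\mathbf U^*(\mathbf x)$ lies in $[-R,R]^q$. If A1 holds for a fixed multiple of a component of $\mathbf U^*$, then a polynomial-time estimator, which does not know $\Phi$, satisfies (5). The exponent does not depend on $q$.*

**Remark 4.** For $\dot{\mathbf x}=0$, $\dot z=f_\sigma(\mathbf x)+u$, $z(0)=0$, with cost $z(1)^2+\int_0^1u^2\,dt$, the optimal control is $-f_\sigma(\mathbf x)/2$. Thus Theorem 2 applies to optimal controls, even when the problem is strictly convex.

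*Proof of Theorem 5.* By the chain rule, $\nabla_{\mathbf U}\Phi$ is compositional, with nodes that have at most $k$ inputs and are bounded in $W^{m,\infty}$. Products are formed from $4ab=(a+b)^2-(a-b)^2$, with the squares cut off outside the relevant range.

The Hessian of $\Phi$ is Lipschitz. By the implicit function theorem, so is $\mathbf U^*$. On a cell $Q$, put $\mathbf U_0=\mathbf U^*(\mathbf x_Q)$ and $H_0=\nabla^2_{\mathbf U}\Phi(\mathbf x_Q,\mathbf U_0)$, and define
$$\mathbf U_{j+1}(\mathbf x)=\mathbf U_j(\mathbf x)-H_0^{-1}\nabla_{\mathbf U}\Phi\big(\mathbf x,\mathbf U_j(\mathbf x)\big).$$
Then $\mathbf U_{j+1}-\mathbf U^*=(I-H_0^{-1}\bar H_j)(\mathbf U_j-\mathbf U^*)$, where $\bar H_j$ is the average of the Hessian over the segment from $\mathbf U^*$ to $\mathbf U_j$. For small $h$, induction gives $\|\bar H_j-H_0\|\le Ch$ and $\|\mathbf U_j-\mathbf U^*\|\le(Ch)^{j+1}$ on $Q$.

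On each cell, every component of $\mathbf U^*$ is therefore within $Ch^{m^2}$ of the corresponding component of $\mathbf U_{m^2}$. That component belongs to $\mathcal F(d,k,m,V',B')$, with $V'$ and $B'$ independent of $Q$ and $h$. So the conclusion of Proposition 2 holds for $\mathbf U^*$. The proof of Theorem 1 uses nothing else about the target. ♦

## 8. Conclusions

For approximation, and for estimation with unlimited computation, compositional structure replaces the dimension $d$ by $k$. In polynomial time and with random samples, it reduces $d$ to at most $k+(d-k)/m$. Under the noisy XOR assumption, a term of order $d/m$ must remain for large $d$. Compositional structure alone therefore cannot guarantee efficient training at dimension-free rates. A known tree structure together with chosen samples can.

Several questions remain. The effective dimensions in Theorem 1 and in part 2 of Theorem 2 differ by $k(1-1/m)$, and the bound for all polynomial-time estimators loses a further factor of two in the exponent. What is the exact rate? Can the tree in Theorem 3 be found at a cost polynomial in $d$? Can gradient descent on a standard network attain the rate in Theorem 1?
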